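# On Contracting Arbitrary Formulas from Finite Multimodal Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

Work on action theory change has shown how to retract laws of three particular shapes from a domain description, and has left open how to retract an arbitrary modal formula. We solve this problem for global consequence in the multimodal logic $\mathsf K_n$ over a finite signature, and hence for $\mathcal{ALC}$ TBoxes over a finite signature. Any finite set of consequences may be protected from change. First, we give computable contraction operators that return a finite theory in the original signature and satisfy the basic and supplementary AGM postulates, with Relevance in place of Recovery. We show that Recovery cannot be required. Second, we characterize all finite outcomes that satisfy Relevance, and all those that are optimal. Deciding whether an optimal outcome exists is EXPTIME-complete, and one always exists when only static and effect laws are protected. Finally, we examine contraction by closest models under symmetric difference. With arbitrary formulas and standard, possibly infinite, Kripke models, its consequence problem is at least as hard as validity in second-order logic.

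## 1. Introduction

Imagine an agent in charge of a network router. She believes that the router is always online, that it can always be reset, and that a reset leaves it online. She has no opinion on when it is busy. One day she finds it offline. She must give up the first belief, and she wants to keep the other two, which come from the manufacturer.

Suppose she had also believed that two resets in a row leave the router idle, or that a reset *may* leave it idle. Experience can refute these beliefs too. They are easy to write in modal logic, as $[reset][reset]\neg busy$ and $\langle reset\rangle\neg busy$, but neither is a static, effect or executability law.

Varzinczak (2010) gives contraction operators for these three kinds of laws. He leaves open the contraction of arbitrary formulas, and asks whether the rational outcomes of contraction can be characterized. These are also questions about ontologies, since a finite set of global axioms is a TBox of the description logic $\mathcal{ALC}$ (Schild, 1991).

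The obstacle is finiteness. The standard constructions of Alchourrón, Gärdenfors, and Makinson (1985) (AGM) return a deductively closed set, which in modal logic need not be finitely axiomatizable. Let our agent add to her models a single one, in which the router is offline once and idle ever after. She then believes that, if the router is offline, it is idle after one reset, after two resets, and so on. No finite theory has exactly her new consequences. Indeed, we shall see that she has no optimal finite outcome at all.

We prove that rational contraction with finite outcomes is nevertheless always possible. The following results hold for finite theories over a finite signature, under global consequence.

- There are computable operators that contract any formula, keep a given protected theory, return a finite theory, and satisfy the eight AGM postulates with Relevance in place of Recovery (Theorems 6.1 and 7.1).
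- Recovery can be incompatible with finiteness and the other postulates even when each single contraction has a finite outcome satisfying it (Theorem 7.2).
- The finite outcomes satisfying Relevance are characterized by two conditions on a finite graph (Theorem 8.1). The optimal ones arise by adding one finite model of a particular form (Theorem 8.2), and their existence is EXPTIME-complete (Theorem 8.3).

Section 2 fixes notation. Section 3 gives our semantics, and Section 4 explains why it does not use a distance between models. Section 5 presents the algorithm and Section 6 proves it correct. We assess the postulates in Section 7 and give the characterizations in Section 8. Sections 9 and 10 discuss related work and remaining questions.

## 2. Logical Preliminaries

### 2.1 Theories in Multimodal Logic

A *signature* consists of a finite set $\mathfrak{Prop}$ of atoms and a finite nonempty set $\mathfrak{Act}$ of actions. All notions are relative to it. Formulas are built from atoms with the Boolean connectives and the operators $[a]$, for $a\in\mathfrak{Act}$, and $\langle a\rangle$ abbreviates $\neg[a]\neg$. We write

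$$\Box\Phi=\bigwedge_{a}[a]\Phi,\qquad \Diamond\Phi=\neg\Box\neg\Phi,\qquad \Box^{\le k}\Phi=\bigwedge_{0\le j\le k}\Box^j\Phi,\qquad \nabla_a S=\bigwedge_{\theta\in S}\langle a\rangle\theta\wedge[a]\bigvee S .$$

A *theory* is a finite set of formulas. Its *size* is the number of its distinct subformulas, so subformulas are shared. In complexity statements the signature is part of the input. *Depth* means modal depth. For Boolean $\varphi,\psi$, the formulas $\varphi$, $\varphi\to[a]\psi$ and $\varphi\to\langle a\rangle\top$ are *static*, *effect* and *executability laws*, respectively.

Models are standard Kripke models $M=\langle W,R,V\rangle$, and $|M|$ is the number of worlds. Distinct worlds may have the same valuation. We use bisimulations and unravellings as in Blackburn, de Rijke, and Venema (2001). A world is always understood together with its model.

A world is *reachable* from $w$ if a possibly empty path leads to it from $w$. These worlds form the *generated submodel* $M_w$, and $w$ is a *root* if $M_w=M$. A *cycle* is a nonempty closed path. A world *falsifies* $\Phi$ if $\Phi$ is false at it, and *refutes* $\Phi$ if it reaches a world that falsifies $\Phi$.

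$Th(M)$ is the set of formulas true at all worlds of $M$, and $M$ is a *model of* $\Sigma$ if $\Sigma\subseteq Th(M)$. We write $\Sigma\models\Phi$, or $\Phi\in Cn(\Sigma)$, if every model of $\Sigma$ is a model of $\Phi$. This is global consequence. It satisfies the following deduction theorem for every set $\Sigma$ (Kracht, 1999):

$$\Sigma\cup\{\Psi\}\models\Phi\quad\text{iff}\quad\Sigma\models\Box^{\le k}\Psi\to\Phi\ \text{ for some }k. \tag{1}$$

### 2.2 Types and Canonical Models

A *closure* is a finite set $\Gamma\supseteq\mathfrak{Prop}$ of formulas that is closed under subformulas. The *$\Gamma$-type* $tp(w)$ of a world is the set of members of $\Gamma$ true at it. For a type $t$, the formula $\hat t$ is the conjunction of the members of $t$ and the negations of the members of $\Gamma\setminus t$.

We write $t\to_a s$ if $[a]\gamma\in t$ always implies $\gamma\in s$. A *demand* of $t$ is a formula $[a]\gamma\in\Gamma\setminus t$. A type $s$ *meets* this demand if $t\to_a s$ and $\gamma\notin s$. The following standard lemma is proved by induction on the members of $\Gamma$.

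**Lemma 2.1** *Let $\tau$ label each world of a model with a $\Gamma$-type. Suppose that for every world $w$:*

- *$\tau(w)$ contains exactly the atoms true at $w$;*
- *$\tau(w)\to_a\tau(v)$ for every $a$-successor $v$ of $w$; and*
- *every demand $[a]\gamma$ of $\tau(w)$ is met by the label of an $a$-successor of $w$.*

*Then $tp(w)=\tau(w)$ for every $w$.*

To *double* an $a$-transition from $v$ to $y$ *into* $z$ is to add an $a$-transition from $v$ to $z$. If $z$ belongs to another model, we first take the disjoint union. By Lemma 2.1, doubling changes no $\Gamma$-type when $y$ and $z$ have the same $\Gamma$-type.

**Definition 2.1 (Canonical Model)** *Let $\Sigma\subseteq\Gamma$. The worlds of $C(\Sigma,\Gamma)$ are the $\Gamma$-types that occur in models of $\Sigma$. Its transitions are given by the relations $\to_a$, and an atom is true at $t$ iff it belongs to $t$.*

By Lemma 2.1, each world of $C(\Sigma,\Gamma)$ is its own type. So this is a model of $\Sigma$ with at most $2^{|\Gamma|}$ worlds, unless it is empty because $\Sigma$ has no model. The map $tp$ sends transitions of any model of $\Sigma$ to transitions of $C(\Sigma,\Gamma)$. Type elimination computes the canonical model in exponential time (Pratt, 1979). Deciding whether a theory has a model is EXPTIME-complete (Schild, 1991; Spaan, 1993).

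### 2.3 Repairs

Throughout, $\mathcal T$ and $\mathcal P$ are theories with $\mathcal T\models\mathcal P$. Here $\mathcal T$ is the theory to be changed and $\mathcal P$, possibly empty, is *protected*. The problem $(\mathcal P,\mathcal T,\Phi)$ is *proper* if $\mathcal T\models\Phi$ and $\mathcal P\not\models\Phi$.

In our running example the only action is $reset$, the atoms are $online$ and $busy$, and

$$\mathcal P=\{\langle reset\rangle\top,\ [reset]online\},\qquad \mathcal T=\mathcal P\cup\{online\},\qquad \Phi=online .$$

**Definition 2.2 (Repair)** *A* repair *for a proper problem is a theory $\mathcal T'$ with $\mathcal T\models\mathcal T'$, $\mathcal T'\models\mathcal P$ and $\mathcal T'\not\models\Phi$. The formulas in $Cn(\mathcal T)\setminus Cn(\mathcal T')$ are* lost. *The repair is*

- relevant *if for every lost $\Psi$ there is a set $H$ with $Cn(\mathcal T')\subseteq H\subseteq Cn(\mathcal T)$, $H\not\models\Phi$ and $H\cup\{\Psi\}\models\Phi$;*
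- optimal *if $\mathcal T'\cup\{\Psi\}\models\Phi$ for every lost $\Psi$, that is, if no repair is strictly stronger.*

Relevance (Hansson, 1999) is the minimal change condition that characterizes partial meet contraction, also in logics where Recovery fails (Ribeiro, Wassermann, Flouris, & Antoniou, 2013). Optimal repairs (Baader, Kriegel, Nuradiansyah, & Peñaloza, 2018) are the finite outcomes of maxichoice contraction. Both conditions range over lost formulas of every depth.

**Lemma 2.2** *A repair $\mathcal T'$ is relevant iff for every lost $\Psi$ there are a number $k$ and a model of $\mathcal T'$ that has a $\neg\Phi$-world and in which every $\neg\Phi$-world reaches a $\neg\Psi$-world within $k$ steps.*

**Proof:** Given such a model $N$, take $H=Cn(\mathcal T)\cap Th(N)$. It does not entail $\Phi$, and it contains $\Box^{\le k}\Psi\to\Phi$ because $\mathcal T\models\Phi$. Conversely, given $H$, obtain $k$ from (1) and take any model of $H$ with a $\neg\Phi$-world. □

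## 3. Semantics of General Contraction

Contraction adds models. In the Introduction, adding one model failed because it fixed the entire future after the exceptional state. We shall instead describe the exceptional part of a model exactly, and record only a type at the points where behavior returns to normal.

### 3.1 Similarity between Worlds

A world is *normal* if its generated submodel is a model of $\mathcal T$, and *abnormal* otherwise. Successors of normal worlds are normal, and normal worlds satisfy all consequences of $\mathcal T$. Let $\Gamma$ be a closure containing $\mathcal P\cup\mathcal T$.

**Definition 3.1 (Similarity)** *A relation $Z$ between worlds is a* $\Gamma$-similarity *if $xZy$ implies that:*

- *$x$ and $y$ have the same $\Gamma$-type, and are both normal or both abnormal; and*
- *if they are abnormal, then for each $a$, every $a$-successor of $x$ is $Z$-related to an $a$-successor of $y$, and conversely.*

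*We write $x\sim y$, and call $x$ and $y$* similar, *if some $\Gamma$-similarity relates them.*

This is an equivalence relation. Paths that end in an abnormal world can be *lifted*: if such a path starts at $x$ and $x\sim y$, then some path from $y$ is similar to it world by world.

**Lemma 3.1** *Let $f$ map the worlds of $N'$ to worlds of $N$ with the same valuation. Suppose that, for all $w$ and $a$, the images of the $a$-successors of $w$ and the $a$-successors of $f(w)$ represent the same $\sim$-classes. Then $w\sim f(w)$ for all $w$.*

**Proof:** By Lemma 2.1, $w$ and $f(w)$ have the same type. If $f(w)$ is normal, so is the image of every successor of $w$. Then every world reachable from $w$ satisfies $\mathcal T$, so $w$ is normal.

If $f(w)$ is abnormal, consider its distance to a world falsifying a member of $\mathcal T$. Similar worlds have the same distance, so induction on the distance shows that $w$ is abnormal. Hence $\{(w,y):f(w)\sim y\}$ is a $\Gamma$-similarity. □

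### 3.2 Ranking the Exceptions

From here to the end of Section 7, the operator is defined using the least closure $\Gamma$ containing $\mathcal P\cup\mathcal T$. The knowledge engineer's preferences enter as follows.

**Definition 3.2 (Cost Function)** *A* cost function *$\kappa$ assigns a positive integer to each isomorphism class of finite rooted models, in such a way that:*

- *there are finitely many classes of each cost $i$, and their list is computable from $i$; and*
- *$\kappa(M_u)<\kappa(M)$ whenever $u$ is not a root of $M$.*

The number of worlds is a cost function. So is $\kappa_{lex}$, the position of a class when classes are sorted by number of worlds and then lexicographically.

**Definition 3.3 (Rank)** *Normal worlds have* rank *$0$. The rank of an abnormal world $x$ is the least cost of a finite rooted model of $\mathcal P$ that contains a world similar to $x$. It is $\infty$ if there is no such model.*

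**Lemma 3.2** *(a) Similar worlds have equal rank, and rank does not increase along transitions. (b) A world of finite rank generates a model of $\mathcal P$. (c) In a finite rooted model of $\mathcal P$ of cost $i$, every world of rank $i$ is a root.*

**Proof:** For (a), if an abnormal $x$ is similar to $u$, then each successor of $x$ is similar to a successor of $u$. For (b), normal worlds satisfy $\mathcal P$ because $\mathcal T\models\mathcal P$, and other worlds of finite rank do so because $\mathcal P\subseteq\Gamma$. Now apply (a). For (c), a world that is not a root lies in a cheaper rooted model of $\mathcal P$, namely the one it generates. □

**Definition 3.4 (Contraction)** *Among the worlds of finite rank that refute $\Phi$, let $Min(\Phi)$ be the class of those of least rank. Then*

$$\mathcal T\div\Phi=\{\Psi\in Cn(\mathcal T):\text{no world in }Min(\Phi)\text{ refutes }\Psi\}.$$

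Thus we add to the models of $\mathcal T$ the models generated by the worlds in $Min(\Phi)$. Canonical models are finite, so $Min(\Phi)$ is empty only if $\mathcal P\models\Phi$. If the problem is not proper, then $Min(\Phi)$ is empty or consists of normal worlds, and $\mathcal T\div\Phi=Cn(\mathcal T)$.

In the running example, let cost be the number of worlds. The cheapest countermodels have an offline root followed by one looping online world. Hence $\mathcal T\div online$ is axiomatized by

$$\mathcal P\cup\{\neg online\to([reset]busy\vee[reset]\neg busy)\}.$$

The agent assumes the simplest behavior for the exceptional state, and makes no new commitment about later resets.

## 4. Interlude: Why Not a Distance?

Varzinczak (2010) contracts a law by adding closest modifications of the old models. He suggests that general formulas could be treated by adding and removing transitions and worlds. We examine the direct formalization of this idea for standard Kripke models.

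A *modification* of $M$ is a model $M'$ that agrees with $M$ on the valuation of their common worlds. Modifications are compared lexicographically: first by inclusion of the symmetric differences $W\triangle W'$ and, when these are equal, by inclusion of $R\triangle R'$. Let $Dist(\mathcal T,\Phi)$ consist of the models of $\mathcal T$ and, for each of them, its closest modifications among those that are not models of $\Phi$.

**Theorem 4.1** *Validity in second-order logic is many-one reducible to the following problem: given a signature, $\mathcal T$, $\Phi$ and $\Psi$, is every member of $Dist(\mathcal T,\Phi)$ a model of $\Psi$? This holds even if $\mathcal T$ contains only executability laws.*

**Proof:** Thomason (1975) reduces second-order validity to frame consequence: given formulas $\alpha,\beta$ with one modality $[a]$, is $\beta$ valid on every frame on which $\alpha$ is valid? We reduce frame consequence to our problem.

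Let $p_1,\dots,p_m$ be the atoms of $\alpha$, and take new actions $s,b_0,\dots,b_m$. Obtain $\alpha^*$ from $\alpha$ by replacing each $p_i$ with $\langle b_i\rangle\top$. Put

$$\mathcal T=\{\langle b_i\rangle\top:0\le i\le m\},\qquad \sigma=\langle s\rangle\top\wedge[s]\bigwedge_{i=0}^m[b_i]\bot,$$
$$\Phi=\neg\big(\sigma\vee\langle s\rangle([b_0]\bot\wedge\neg\alpha^*)\big),\qquad \Psi=\neg\big(\sigma\wedge[s](\alpha^*\wedge[a][b_0]\bot)\wedge\langle s\rangle\neg\beta\big).$$

Both $\Phi$ and $\Psi$ follow from $\mathcal T$. In any model, $\sigma$ can be made true somewhere by changing only transitions. So closest modifications keep the set of worlds.

Suppose a frame $F$ validates $\alpha$, and some valuation on it falsifies $\beta$. Add a world $r$ with $s$-transitions to all of $F$, and put a $b_i$-loop on every world, for every $i$. This is a model of $\mathcal T$. Deleting all the $b_i$-loops on $F$ makes $r$ falsify $\Phi$ and $\Psi$. If only a proper subset is deleted, then $\sigma$ is false everywhere and $\alpha^*$ is true on $F$, so $\Phi$ holds everywhere. Hence the modification is closest.

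Conversely, let $r$ falsify $\Psi$ in a closest modification $M'$ of a model $M$ of $\mathcal T$. Let $F$ be the set of $s$-successors of $r$ in $M'$. The changes to $s$-transitions leaving $r$, together with the deletion of all $b_i$-transitions leaving $F$, already make $\sigma$ true at $r$. So there are no other changes. Thus $[b_0]\bot$ holds exactly on $F$, and $F$ is closed under $a$-transitions. The frame on $F$ does not validate $\beta$.

Suppose a valuation $U$ on this frame falsified $\alpha$ at some $z$. For each $i\ge1$, restore the $b_i$-transitions leaving $U(p_i)$. Then $z$ satisfies $[b_0]\bot\wedge\neg\alpha^*$, so $r$ still falsifies $\Phi$. Since $\alpha^*$ holds at $z$ in $M'$, the new model is strictly closer to $M$, a contradiction. So the frame validates $\alpha$. □

Since global consequence is decidable, no algorithm can compute finite axiomatizations of this semantics. The theorem does not affect Varzinczak's own operators, whose worlds are valuations and whose inputs are laws.

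## 5. A Syntactic Operator for Contraction

### 5.1 Describing a Model up to Similarity

The next lemma adapts the characteristic formulas of Fine (1975). It holds for any closure $\Gamma\supseteq\mathcal P\cup\mathcal T$.

**Lemma 5.1** *From $\mathcal T$, $\Gamma$ and a finite (possibly empty) model $M$, one can compute in polynomial time a theory $D(M)$, a formula $\nu$, and formulas $\chi_u$ for the worlds $u$ of $M$, such that:*

*(a) $N$ is a model of $D(M)$ iff every abnormal world of $N$ is similar to a world of $M$;*

*(b) in a model of $D(M)$, $\nu$ holds exactly at the normal worlds, and $\chi_u$ exactly at the worlds similar to $u$.*

**Proof:** Let $k=|M|$ and $\nu=\Box^{\le k}\bigwedge\mathcal T$. For normal $u$ of type $t$, put $\chi_u^j=\hat t\wedge\nu$ for all $j$. For abnormal $u$ of type $t$, put

$$\chi_u^0=\hat t\wedge\neg\nu,\qquad \chi_u^{j+1}=\chi_u^0\wedge\bigwedge_a\nabla_a\{\chi_v^j:(u,v)\in R_a\}.$$

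Define $\chi_u=\chi_u^k$ and

$$D(M)=\Big\{\nu\to\Box\nu,\quad \nu\vee\bigvee_{u\text{ abnormal}}\chi_u^{k+1}\Big\}.$$

Write $x\sim_0y$ if the first clause of Definition 3.1 holds. Write $x\sim_{j+1}y$ if both clauses hold with $\sim_j$ in place of $Z$. These are decreasing equivalence relations, so $\sim_k$ and $\sim_{k+1}$ coincide on $M$. In any model where $\nu$ holds exactly at the normal worlds, induction on $j$ shows that $x$ satisfies $\chi_u^j$ iff $x\sim_ju$.

Suppose every abnormal world of $N$ is similar to a world of $M$. By lifting, each of them reaches a failure of $\mathcal T$ within $k$ steps. So $\nu$ holds exactly at the normal worlds, and both axioms hold.

Conversely, let $N$ be a model of $D(M)$. By the first axiom, $\nu$ holds exactly at the normal worlds. Let $x$ be abnormal and $x\sim_ku$. The second axiom gives $u'$ with $x\sim_{k+1}u'$. Then $u\sim_ku'$, hence $u\sim_{k+1}u'$, and so $x\sim_{k+1}u$. Thus $\sim_k$ is a similarity between $N$ and $M$. This proves (b) and, by the second axiom, the rest of (a). □

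### 5.2 The Algorithm

Let $U_i$ be the disjoint union of the finite rooted models of $\mathcal P$ of cost $i$, one from each isomorphism class. The algorithm finds the cheapest exceptions that refute $\Phi$. It then excludes the abnormal worlds that cannot occur after a failure of $\Phi$.

---

**Algorithm 1:** Contraction of an Arbitrary Formula

**Input:** $\mathcal P,\mathcal T,\Phi$. **Output:** a theory $\mathcal T'$.

1. If $\mathcal T\not\models\Phi$ or $\mathcal P\models\Phi$, return $\mathcal T$.
2. Find the least $i\ge1$ with $D(U_i)\not\models\Phi$. Let $D=D(U_i)$, with its formulas $\nu$ and $\chi_u$.
3. Let $\Gamma'$ be the least closure containing $\Gamma\cup\{\Phi\}$.
4. Compute the set $A$ of pairs $(u,t)$, with $u$ a world of $U_i$ and $t$ a $\Gamma'$-type, such that in some model of $D$ a $\neg\Phi$-world reaches a world satisfying $\chi_u\wedge\hat t$.
5. Return $D\cup\{\rho\}$, where $\rho=\nu\vee\bigvee_{(u,t)\in A}(\chi_u\wedge\hat t)$.

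---

Step 4 is a reachability computation in $C(D,\Delta)$, where $\Delta$ is the least closure containing $D$, $\Gamma'$ and all $\chi_u$. Indeed, this is a model of $D$, and $tp$ maps every witnessing path into it.

### 5.3 Complexity Issues

**Proposition 5.1** *Algorithm 1 terminates for every cost function. For $\kappa_{lex}$ it runs in doubly exponential time, and its output has singly exponential size.*

**Proof:** Let the input be proper and of size $n$. A canonical model yields a rooted model $M$ of $\mathcal P$ with a $\neg\Phi$-world and at most $2^n$ worlds. By Lemma 5.1, $M$ is a model of $D(U_{\kappa(M)})$, so step 2 stops with $i\le\kappa(M)$.

For $\kappa_{lex}$ there are at most doubly exponentially many rounds, and each $U_i$ considered has at most $2^n$ worlds. Hence $D(U_i)$ has size $2^{O(n)}$, and each canonical model is computed in doubly exponential time. Finally, $|A|\le4^n$. □

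## 6. Correctness of the Operator

### 6.1 Closing a Loop

Lemma 2.2 asks for models in which every failure of $\Phi$ leads to a failure of a given lost formula. We obtain them by copying a large initial part of a model and letting the rest lead back to its beginning.

Let $x$ be a world of $N$, let $g$ map the worlds of $N_x$ to worlds of a model $M$, and let $n\ge1$. The *loop model* $L$ is defined as follows.

- Its worlds are those of $M$ and the paths from $x$ in $N$ with fewer than $n$ transitions. The empty path is denoted $x'$.
- The *origin* of a path is its last world, and a world of $M$ is its own origin. Every world has the valuation of its origin.
- Let the path $\pi$ have origin $y$. For each $a$-transition from $y$ to $z$, there is an $a$-transition from $\pi$ to the extended path if that is a world of $L$, and to $g(z)$ otherwise.
- $M$ keeps its transitions, and each of its transitions into $g(x)$ is doubled into $x'$.

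**Lemma 6.1** *(a) If $g$ preserves $\Delta$-types for a closure $\Delta$, then every world of $L$ has the $\Delta$-type of its origin. If $z\sim g(z)$ for all $z$, then every world of $L$ is similar to its origin. (b) The worlds $x'$ and $x$ agree on formulas of depth less than $n$. (c) Every path of $L$ with $n$ transitions visits $x'$ or ends in $M$.*

**Proof:** For (a), apply Lemmas 2.1 and 3.1 to the origin map. For (b), by downward induction on $j$, a path with $j$ transitions agrees with its origin on formulas of depth less than $n-j$. For (c), the only transitions leaving $M$ lead to $x'$, and transitions outside $M$ lengthen the path. □

**Lemma 6.2** *Let the problem be proper, and let $x\in Min(\Phi)$ refute $\Psi$. Then there are $x'\in Min(\Phi)$ and $k$ such that $x'$ refutes $\Psi$, and every $\neg\Phi$-world reachable from $x'$ reaches $x'$ within $k$ steps.*

**Proof:** Let $i>0$ be the rank of $x$. Choose a finite rooted model $M$ of $\mathcal P$ of cost $i$ with a world $u\sim x$. Let $M^+$ be the disjoint union of $M$ and the normal part of the model of $x$.

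Put $g(x)=u$. Send every other abnormal world reachable from $x$ to a similar world of $M$, which exists by lifting. Send normal worlds to themselves. Form the loop model over $M^+$. By Lemma 6.1, $x'\sim x$, and for large enough $n$ the world $x'$ refutes both $\Phi$ and $\Psi$. So $x'\in Min(\Phi)$.

Let $w\ne x'$ be a $\neg\Phi$-world reachable from $x'$. Its rank is at most $i$, and hence exactly $i$ by minimality. Lifting a path from $x'$ to $w$ gives a nonempty path in $M$ from $u$ to some $v\sim w$. By Lemma 3.2(c), $v$ is a root of $M$. So $u$ and $v$ lie on a common cycle, all of whose worlds have rank $i$ by Lemma 3.2(a).

Follow this cycle for $n$ steps from $v$, and lift the resulting path to one from $w$. If the lifted path visits $x'$, we are done. Otherwise it ends at a world $v'$ of $M^+$ of rank $i$. By Lemma 6.1(a), $v'$ also has rank $i$ in $M^+$ itself. So it belongs to $M$ and is a root of $M$. Since $u$ lies on a cycle, $M$ has a nonempty path from $v'$ to $u$ with at most $|M|$ transitions. Its last transition has been doubled into $x'$. Hence $k=n+|M|$ suffices. □

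### 6.2 The Correctness Theorem

**Theorem 6.1** *For every cost function and all $\mathcal P,\mathcal T,\Phi$ with $\mathcal T\models\mathcal P$, the output $\mathcal T'$ of Algorithm 1 satisfies $Cn(\mathcal T')=\mathcal T\div\Phi$.*

**Proof:** We may assume that the problem is proper. By Lemma 5.1, all worlds in a model of $D(U_j)$ have rank at most $j$. By the same lemma and lifting, a world of finite rank $j\ge1$ generates a model of $D(U_j)$. Hence the number $i$ of step 2 is the least rank of a world refuting $\Phi$, and $Min(\Phi)$ consists of the worlds that refute $\Phi$ and generate a model of $D$.

($\subseteq$): Models of $\mathcal T$ have only normal worlds, so $\mathcal T\models\mathcal T'$. It remains to show that no world in $Min(\Phi)$ refutes $\rho$. Otherwise Lemma 6.2 gives $x'\in Min(\Phi)$ that refutes $\rho$ and is reachable from a $\neg\Phi$-world of its own generated submodel. That submodel is a model of $D$ in which every world is reachable from a $\neg\Phi$-world. By the definition of $A$, all its worlds satisfy $\rho$, a contradiction.

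($\supseteq$): Let $\Psi\in Cn(\mathcal T)$ be false at a world $y'$ of a model of $\mathcal T'$. We find a world in $Min(\Phi)$ that refutes $\Psi$. As $y'$ is abnormal, it satisfies $\chi_u\wedge\hat t$ for some $(u,t)\in A$. So some model of $D$ has a path from a $\neg\Phi$-world $x$ to a world $y\sim y'$ with the same $\Gamma'$-type as $y'$.

If the path is empty, then $y'$ falsifies $\Phi$, and $y'\in Min(\Phi)$. Otherwise take the disjoint union of the two models and double the last transition of the path into $y'$. No $\Gamma'$-type changes, so $x$ still falsifies $\Phi$. By Lemma 3.1, $x$ is similar to its former self, so $x\in Min(\Phi)$. It now reaches $y'$, whose generated submodel is unchanged. Hence it refutes $\Psi$. □

## 7. Assessment of Postulates for Change

### 7.1 The Postulates

We use the AGM postulates relative to $\mathcal P$. Closure is strengthened to require a finite outcome, and Relevance replaces Recovery.

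**Finite Closure:** $\mathcal T\div\Phi=Cn(\mathcal T')$ for some finite $\mathcal T'$.

**Inclusion:** $Cn(\mathcal P)\subseteq\mathcal T\div\Phi\subseteq Cn(\mathcal T)$.

**Vacuity:** If $\mathcal T\not\models\Phi$, then $\mathcal T\div\Phi=Cn(\mathcal T)$.

**Success:** If $\mathcal P\not\models\Phi$, then $\Phi\notin\mathcal T\div\Phi$.

**Extensionality:** If $Cn(\mathcal P\cup\{\Phi\})=Cn(\mathcal P\cup\{\Psi\})$, then $\mathcal T\div\Phi=\mathcal T\div\Psi$.

**Relevance:** If $\Psi\in Cn(\mathcal T)\setminus(\mathcal T\div\Phi)$, then there is $H$ with $\mathcal T\div\Phi\subseteq H\subseteq Cn(\mathcal T)$, $H\not\models\Phi$ and $H\cup\{\Psi\}\models\Phi$.

**Conjunctive Overlap:** $(\mathcal T\div\Phi)\cap(\mathcal T\div\Psi)\subseteq\mathcal T\div(\Phi\wedge\Psi)$.

**Conjunctive Inclusion:** If $\Phi\notin\mathcal T\div(\Phi\wedge\Psi)$, then $\mathcal T\div(\Phi\wedge\Psi)\subseteq\mathcal T\div\Phi$.

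**Theorem 7.1 (Main Theorem)** *Let $\mathcal T\models\mathcal P$ be finite theories over a finite signature. For every cost function, the operator of Definition 3.4 is computable and satisfies all eight postulates above.*

**Proof:** Computability and Finite Closure are Proposition 5.1 and Theorem 6.1. Inclusion and Extensionality follow from Lemma 3.2(b). Vacuity and Success follow from the remarks after Definition 3.4.

Relevance is vacuous unless the problem is proper. In that case a lost $\Psi$ is refuted by a world in $Min(\Phi)$. Take $x'$ from Lemma 6.2. It generates a model of $\mathcal T\div\Phi$ in which every $\neg\Phi$-world reaches $x'$, and hence a $\neg\Psi$-world, in a bounded number of steps. So Lemma 2.2 applies.

A world refutes $\Phi\wedge\Psi$ iff it refutes $\Phi$ or $\Psi$. So $Min(\Phi\wedge\Psi)\subseteq Min(\Phi)\cup Min(\Psi)$, which gives Conjunctive Overlap.

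Finally, let $\Phi\notin\mathcal T\div(\Phi\wedge\Psi)$. If $\mathcal T\not\models\Phi$, then Conjunctive Inclusion follows from Vacuity and Inclusion. Otherwise a world in $Min(\Phi\wedge\Psi)$ refutes $\Phi$. Then $Min(\Phi)\subseteq Min(\Phi\wedge\Psi)$, which gives the postulate. □

The output is again a finite theory entailing $\mathcal P$, so contraction can be iterated. The operator depends on the syntax of $\mathcal P$ and $\mathcal T$ through $\Gamma$. To remove this dependence, first replace each of them by the first equivalent theory in a fixed effective enumeration.

### 7.2 What about Recovery?

Recovery requires that $(\mathcal T\div\Phi)\cup\{\Phi\}\models\mathcal T$. It is known to be unattainable in many description logics (Flouris, Plexousakis, & Antoniou, 2005).

For an example here, take one action, $\mathcal P=\emptyset$, $\mathcal T=\{\langle a\rangle\top\}$ and $\Phi=[a]\langle a\rangle\top$. Any model with a $\neg\Phi$-world contains a dead end. That dead end generates a model of $\Phi$ which is not a model of $\mathcal T$. So Success excludes Recovery.

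One might still hope to obtain Recovery whenever each single contraction allows it. This too is impossible.

**Theorem 7.2** *Let $\mathfrak{Act}=\{a\}$, $\mathfrak{Prop}=\{p,q\}$, $\mathcal P=\{\langle a\rangle p,\ p\to[a]p,\ \neg p\to\langle a\rangle\neg p\}$ and $\mathcal T=\mathcal P\cup\{p\}$.*

*(a) Every proper problem $(\mathcal P,\mathcal T,\Phi)$ has a repair $\mathcal T'$ with $\mathcal T'\cup\{\Phi\}\models\mathcal T$.*

*(b) No operator on $\mathcal T$ satisfies Finite Closure, Inclusion, Success, Extensionality, Conjunctive Overlap and Recovery.*

**Proof:** In a model of $\mathcal P$, the normal worlds are exactly the $p$-worlds.

(a) Let $x$ falsify $\Phi$ in a model $M$ of $\mathcal P$. Form the loop model with $g$ the identity and $n$ greater than the depth of $\Phi$. Add transitions from all $\neg p$-worlds of $M$ to $x'$. The result is a model of $\mathcal P$ in which $x'$ falsifies $\Phi$ and every $\neg p$-world reaches $x'$ within $n+1$ steps. So $\mathcal P\cup\{\Box^{\le n+1}\Phi\to p\}$ is as required.

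(b) Suppose $\div$ is such an operator, and let $\mathcal T'$, of depth at most $d$, axiomatize $\mathcal T\div p$. By Success and unravelling, $\mathcal T'$ has a tree model $N$ whose root $x$ falsifies $p$. The root has a $\neg p$-successor $y$.

Obtain $N^+$ by making $q$ true at every $p$-world more than $d$ steps below its last $\neg p$-ancestor. Obtain $N^-$ by making $q$ false at those worlds. Both are models of $\mathcal T'$, since the $p$-worlds remain normal and nothing changes within $d$ steps of a $\neg p$-world.

Put $\theta=\langle a\rangle(p\wedge\langle a\rangle^dq)$, $\Phi^+=p\vee\theta$ and $\Phi^-=p\vee\neg\theta$. Then $N^\pm$ is a model of $\Phi^\pm$. By Recovery and (1), for some $k$ the formula $\Theta^\pm=\Box^{\le k}\Phi^\pm\to p$ belongs to $\mathcal T\div\Phi^\pm$. So $[a]\Theta^+\vee[a]\Theta^-$ belongs to both contractions. As $\Phi^+\wedge\Phi^-$ is equivalent to $p$, Conjunctive Overlap and Extensionality put this disjunction in $Cn(\mathcal T')$.

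The copies $y^+$ and $y^-$ of $y$ agree on formulas of depth at most $d$. Doubling the transition from $x^+$ to $y^+$ into $y^-$ therefore gives a model of $\mathcal T'$. In it, $y^+$ falsifies $\Theta^+$ and $y^-$ falsifies $\Theta^-$. So $x^+$ falsifies the disjunction, a contradiction. □

## 8. Characterizing the Finite Outcomes

We now describe all relevant and all optimal repairs, however they are obtained. In this section and the appendices, $(\mathcal P,\mathcal T,\Phi)$ is proper.

### 8.1 Relevant Repairs

Let $C=C(\Sigma,\Delta)$ be a canonical model, and let $X$ be a set of its worlds that is closed under successors. Starting from $X$, repeatedly add a type of $C$ all of whose demands are met by types already present. Call the resulting set $wf(X)$.

Let $C[X]$ be the model on $wf(X)$ in which the members of $X$ keep all their transitions, and every other type keeps only its transitions to types present before it was added.

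**Lemma 8.1** *(a) Every world of $C[X]$ is its own type. Every cycle of $C[X]$ lies in $X$, and every path with $|C|$ transitions ends in $X$. (b) In a model of $\Sigma$, a world whose type is outside $wf(X)$ has a successor whose type is outside $wf(X)$.*

**Proof:** Part (a) follows from Lemma 2.1 and the construction. For (b), the types of the successors of a world meet all demands of its type. □

**Theorem 8.1** *Let $\mathcal T'$ be a repair, let $\Delta$ be the least closure containing $\mathcal T\cup\mathcal T'\cup\{\Phi\}$, and let $C=C(\mathcal T',\Delta)$. For a world $t$ of $C$, let $X_t$ be the set of worlds from which $t$ is not reachable. Then $\mathcal T'$ is relevant iff the following hold in $C$:*

*(R1) every abnormal world is reachable from a $\neg\Phi$-world;*

*(R2) if a nonempty path leads from a $\neg\Phi$-world $t$ to a $\neg\Phi$-world $s$, then $s\notin wf(X_t)$.*

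*In particular, relevance of a repair is decidable in exponential time.*

**Proof:** See Appendix A. □

Informally, (R1) says that new behavior must be able to follow a failure of $\Phi$. Condition (R2) says that a failure which follows another must keep a return to the earlier one possible indefinitely.

### 8.2 Optimal Repairs

Now let $\Gamma$ be the least closure containing $\mathcal P\cup\mathcal T\cup\{\Phi\}$, and put $C_{\mathcal T}=C(\mathcal T,\Gamma)$.

**Definition 8.1 (Rigid Type)** *A transition $t\to_as$ of $C_{\mathcal T}$ is* dispensable *if every demand of $t$ of the form $[a]\gamma$ is met by a type of $C_{\mathcal T}$ other than $s$. A type of $C_{\mathcal T}$ is* rigid *if no dispensable transition starts at a type reachable from it.*

**Definition 8.2 (Tight and Critical Models)** *A finite model is* tight *if every normal world that lies on a cycle has a rigid type. It is* critical *if it has a $\neg\Phi$-world and all its $\neg\Phi$-worlds are roots.*

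If a tight model has a $\neg\Phi$-world, then a smallest generated submodel with such a world is tight and critical.

**Theorem 8.2** *A theory is an optimal repair iff it axiomatizes $Cn(\mathcal T)\cap Th(M)$ for some tight critical model $M$ of $\mathcal P$. For every such $M$, this set is finitely axiomatizable.*

**Theorem 8.3** *Deciding whether a proper problem has an optimal repair is EXPTIME-complete. If there is one, then one can be computed in exponential time. There are problems of size polynomial in $n$ that have optimal repairs, all of depth, and hence size, at least $2^n$.*

**Proofs:** See Appendix B. □

Varzinczak's device of adding a single model is thus the only way to obtain an optimal repair, and Theorem 8.2 says which models can be used.

**Corollary 8.1** *If $\mathcal P$ contains only static and effect laws, in particular if it is empty, then every proper problem $(\mathcal P,\mathcal T,\Phi)$ has an optimal repair.*

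**Proof:** Unravel a finite model of $\mathcal P$ from a $\neg\Phi$-world, and cut it off at the depth of $\Phi$. This preserves static and effect laws, and the root still falsifies $\Phi$. The result is finite and has no cycle, so it is tight. □

**Lemma 8.2** *If $\mathcal T\models\langle b\rangle\top$ for some action $b$, and some atom $q$ does not occur in $\mathcal P\cup\mathcal T\cup\{\Phi\}$, then a finite model is tight iff it has no normal world.*

**Proof:** Flipping $q$ in a type of $C_{\mathcal T}$ gives another type of $C_{\mathcal T}$ that meets the same demands. So all transitions are dispensable. Every type has a successor, so no type is rigid. In a finite model, every normal world reaches a cycle of normal worlds. □

The lemma applies to our running example, with $busy$ as $q$. Every model of $\mathcal P$ has a normal world, namely any world reached by a reset. So the agent has no optimal repair, although Theorem 7.1 gives her a relevant one.

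## 9. Related Work

Varzinczak (2010) contracts static, effect and executability laws, identifies worlds with valuations, and establishes his results for modular theories. We allow arbitrary formulas and need no modularity. Our operators do not extend his, since their outputs need not be laws. Protecting part of an action description from change goes back at least to Eiter, Erdem, Fink, and Senko (2005).

Flouris et al. (2005) and Ribeiro et al. (2013) study which logics admit contraction with Recovery or with Relevance. Partial meet contraction exists in every compact logic, but its construction gives neither a finite outcome nor an algorithm. Theorem 7.1 supplies both for $\mathsf K_n$. Deriving the supplementary postulates from a ranking is the idea of Grove (1988). What we add is a ranking whose lowest countermodels yield a theory that is both finite and relevant.

Klumpp and Ribeiro (2024) show that AGM contraction can be uncomputable in non-finitary logics, and study computable contraction in linear temporal logic (see also Gaißer, Klumpp, & Ribeiro, 2026). Their belief states are Büchi automata and their logics have classical negation, whereas a global axiom cannot be negated. Guimarães, Ozaki, and Ribeiro (2023) show that closest finite $\mathcal{ALC}$ ontologies need not exist when a prescribed set of models is added. Our operators choose which models to add.

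Optimal repairs are due to Baader et al. (2018), who show that they need not exist in $\mathcal{EL}$. Kriegel (2022) computes optimal repairs of $\mathcal{EL}$ TBoxes with fixed premises, and Baader and Wassermann (2024) build contractions from optimal repairs. The closest antecedent of Theorem 8.2 is the work of Hieke, Kriegel, and Nuradiansyah (2021), who repair $\mathcal{EL}$ TBoxes by intersecting them with the theory of a countermodel. We know of no earlier characterization, or decision procedure, for optimal repairs of general $\mathcal{ALC}$ TBoxes.

Distance-based contraction is known to be inexpressible in DL-Lite (Zheleznyakov, Kharlamov, Nutt, & Calvanese, 2020), and circumscription with minimized roles is undecidable in $\mathcal{ALC}$ (Bonatti, Lutz, & Wolter, 2009). The proof of Theorem 4.1 combines Thomason's theorem with the saturation technique of Eiter and Gottlob (1993).

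## 10. Concluding Remarks

Over a finite signature, any formula can be contracted from a finite $\mathsf K_n$ theory effectively, with a finite outcome, and in accordance with the AGM postulates once Relevance replaces Recovery. This remains so whichever finite set of consequences is protected. Neither Recovery nor optimality can be required in general, and we have determined exactly when optimality is attainable.

Several questions remain. We do not know whether all eight postulates can be met in singly exponential time. Our characterizations concern single outcomes, and we do not claim that every operator satisfying the postulates comes from a cost function. Finally, the proofs rely on adding transitions without changing types. Number restrictions and interacting modalities can prevent this, so they will need further arguments.

## Appendix A. Proof of Theorem 8.1

**Necessity of (R1).** Let $s$ be abnormal in $C$. For some $l$, it falsifies $\Psi=\hat s\to\Box^{\le l}\bigwedge\mathcal T$. So $\Psi$ is lost. By Lemma 2.2, in some model of $\mathcal T'$ a $\neg\Phi$-world reaches a $\neg\Psi$-world, which has type $s$. Mapping this path into $C$ gives (R1).

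**Necessity of (R2).** Suppose a path with $j\ge1$ transitions leads from the $\neg\Phi$-world $t$ to the $\neg\Phi$-world $s\in wf(X_t)$. Put

$$\eta=\neg\Phi\wedge\Box^{|C|}\bigvee_{r\in X_t}\hat r,\qquad\theta=\hat t\wedge\Diamond^j\eta .$$

By Lemma 8.1(a), the copy of $s$ in $C[X_t]$ satisfies $\eta$. Double the last transition of the path into this copy. This gives a model of $\mathcal T'$ in which $t$ satisfies $\theta$. Since $\theta$ implies $\neg\Phi$, we have $\mathcal T\models\neg\theta$. So $\neg\theta$ is lost.

By Lemma 2.2, some model of $\mathcal T'$ has a $\neg\Phi$-world, and each of its $\neg\Phi$-worlds reaches a $\theta$-world. Each $\theta$-world reaches an $\eta$-world by a nonempty path, and $\eta$-worlds falsify $\Phi$. Alternating, we obtain an infinite path that starts at an $\eta$-world and visits type $t$ infinitely often. After $|C|$ transitions this path is at a type in $X_t$, from which $t$ is not reachable. This is a contradiction.

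**Sufficiency.** Let $\Psi$ be lost, and false at a world $y$ of a model of $\mathcal T'$. Then $y$ is abnormal, and so is $tp(y)$ in $C$. By (R1), there is a path in $C$ from a $\neg\Phi$-world $t$ to $tp(y)$. If the path is empty, let $x=y$. Otherwise double its last transition into $y$, and let $x=t$. Either way, $x$ lies in a model of $\mathcal T'$, has type $t$, and refutes $\Psi$.

Form the loop model of $x$ over $C$ with $g=tp$. By Lemma 6.1, it is a model of $\mathcal T'$ and $x'$ has type $t$. For large enough $n$, $x'$ refutes $\Psi$.

Let $w\ne x'$ be a $\neg\Phi$-world reachable from $x'$. By (R2), $tp(w)\notin wf(X_t)$. By Lemma 8.1(b), there is a path with $n$ transitions from $w$ along which all types are outside $wf(X_t)$. It visits $x'$ or ends at a world $v\notin wf(X_t)$ of $C$.

In the second case, Lemma 8.1(b) applied in $C$ gives a successor of $v$ outside $X_t$. So $C$ has a nonempty path from $v$ to $t$ with at most $|C|$ transitions, the last of which has been doubled into $x'$. In both cases $w$ reaches $x'$ within $n+|C|$ steps. Lemma 2.2 now applies to the submodel generated by $x'$.

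Both conditions can be checked in time polynomial in the size of $C$ and the input. □

## Appendix B. Proofs of Theorems 8.2 and 8.3

Call two worlds *equivalent* if they satisfy the same formulas.

**Lemma B.1** *(a) Normal worlds of the same rigid type are bisimilar. (b) If a non-rigid type lies on a cycle of $C_{\mathcal T}$, then there are infinitely many pairwise inequivalent normal worlds of that type.*

**Proof:** (a) Let $x$ be normal of rigid type $t$. The types of its $a$-successors are $a$-successors of $t$ in $C_{\mathcal T}$, and hence rigid. Conversely, each $a$-successor $s$ of $t$ is the only type meeting some demand $[a]\gamma$ of $t$. So $x$ has an $a$-successor of type $s$. Hence $tp$, restricted to normal worlds of rigid type, is a bisimulation.

(b) Let $m(t)\in\{1,2,\dots,\infty\}$ be the number of normal worlds of type $t$ up to equivalence. Let $t\to_as$ in $C_{\mathcal T}$, and let $B$ be a finite set of pairwise inequivalent normal worlds of type $s$.

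For nonempty $A\subseteq B$, create a world $x_A$ with the valuation and outgoing transitions of $t$, except that the $a$-transition to $s$ is replaced by $a$-transitions to the members of $A$. By Lemma 2.1, $x_A$ has type $t$, and so it is normal. If the transition is dispensable, this also holds for $A=\emptyset$.

The worlds $x_A$ are pairwise inequivalent. Indeed, if $y\in A\setminus A'$, choose $\theta$ true at $y$ and false at the other members of $B$. Then $\langle a\rangle(\hat s\wedge\theta)$ separates $x_A$ from $x_{A'}$.

Thus $m(t)\ge2^{m(s)}-1\ge m(s)$, and $m(t)\ge2$ if the transition is dispensable. So $m\ge2$ on non-rigid types, and $m$ is constant on cycles. No integer $m\ge2$ satisfies $m\ge2^m-1$, which proves (b). □

**Proof of Theorem 8.2**

($\Leftarrow$): Let $M$ be a tight critical model of $\mathcal P$. For a normal world $w$ of $M$ of type $t$, put

$$\delta_w=\begin{cases}\hat t&\text{if $t$ is rigid,}\\ \hat t\wedge\bigwedge_a\nabla_a\{\delta_v:(w,v)\in R_a\}&\text{otherwise.}\end{cases}$$

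The recursion terminates because $M$ is tight. By induction and Lemma B.1(a), $w$ satisfies $\delta_w$, and every normal world satisfying $\delta_w$ is bisimilar to $w$.

Let $\Gamma^+$ be the least closure containing $\Gamma$ and all $\delta_w$, and let $D$ be the theory $D(M)$ of Lemma 5.1 for $\Gamma^+$. A world that is $\Gamma^+$-similar to a world of $M$ is bisimilar to it: abnormal pairs match their successors by definition, and normal pairs are bisimilar by the choice of $\delta_w$. So every world of a model of $D$ is normal or bisimilar to a world of $M$. Also, $M$ and all models of $\mathcal T$ are models of $D$. Hence $Cn(D)=Cn(\mathcal T)\cap Th(M)$, and $D$ is a repair.

A lost $\Psi$ is false somewhere in $M$. Since $M$ is critical and $\mathcal T\models\Phi$, the formula $\Box^{\le|M|}\Psi\to\Phi$ belongs to $Cn(D)$. So $D$ is optimal.

($\Rightarrow$): Let $\mathcal T'$ be optimal. Choose a finite model $M$ of $\mathcal T'$ with a $\neg\Phi$-world $r$ and as few worlds as possible. It is a critical model of $\mathcal P$. For any $\Psi\in Cn(\mathcal T)\cap Th(M)$, the theory $\mathcal T'\cup\{\Psi\}$ is a repair. So optimality gives $Cn(\mathcal T')=Cn(\mathcal T)\cap Th(M)$.

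Suppose a normal world $w$ of non-rigid type lies on a cycle of $M$. Its type lies on a cycle of $C_{\mathcal T}$. By Lemma B.1(b), some model of $\mathcal T$ has a world $z$ of the same type that is equivalent to no world of $M$. Since $M$ is finite, some $\theta\in Th(M)$ is false at $z$.

Go round the cycle to obtain a path $w=w_0,\dots,w_h=w$, with $h$ greater than the depth of $\mathcal T'\cup\{\Phi\}$. To the disjoint union of $M$ and the model of $z$, add worlds $w'_0,\dots,w'_{h-1}$, and put $w'_h=z$. For $j<h$, give $w'_j$ the valuation and outgoing transitions of $w_j$, and one more transition to $w'_{j+1}$, labeled as in the path.

By Lemma 2.1, $w'_j$ has the $\Gamma$-type of $w_j$. So the new worlds are normal, and we still have a model of $\mathcal T'$. By downward induction, $w'_j$ agrees with $w_j$ on formulas of depth at most $h-j$.

Now double the transition from $w_{h-1}$ to $w$ into $w'_0$. This changes the truth value of no subformula of $\mathcal T'\cup\{\Phi\}$. In the resulting model of $\mathcal T'$, the world $r$ falsifies $\Phi$ and reaches $z$, say in $l$ steps, and $z$ still falsifies $\theta$. So $r$ falsifies $\Phi\vee\Box^{\le l}\theta$. But this formula belongs to $Cn(\mathcal T)\cap Th(M)=Cn(\mathcal T')$, a contradiction. Hence $M$ is tight. □

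**Proof of Theorem 8.3**

*Upper bound.* By Theorem 8.2 and the remark preceding it, we must decide whether $\mathcal P$ has a tight model with a $\neg\Phi$-world. Compute the set $X$ of rigid types, and $I=wf(X)$ in $C_{\mathcal T}$. By repeated deletion, compute the greatest set $G$ of worlds of $C(\mathcal P,\Gamma)$ such that every $t\in G$:

1. has all its demands met in $G\cup I$; and
2. reaches, by a path inside $G$, a type that does not include $\mathcal T$.

We claim that the required model exists iff some type in $G$ omits $\Phi$.

Suppose the model exists. The types of its normal worlds lie in $I$, since otherwise Lemma 8.1(b) and finiteness give a cycle of normal worlds with non-rigid types. The set of types of its abnormal worlds therefore satisfies both conditions, and so is contained in $G$. One of these types omits $\Phi$.

Conversely, take the disjoint union of $G$ and $C_{\mathcal T}[X]$. Give each world of $G$ all its $\to_a$-transitions into both parts. By Lemma 2.1, every world is its own type, so this is a model of $\mathcal P$. The worlds of $G$ are abnormal, and cycles among the other worlds lie in $X$. So the model is tight, and it has a $\neg\Phi$-world if some type in $G$ omits $\Phi$.

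All of this takes exponential time. So does passing to a critical generated submodel and constructing $D$ as in the proof of Theorem 8.2.

*Hardness.* Given a theory $\Sigma$, take a new action $b$ and new atoms $e,p,q$. Put

$$\mathcal P=\Big\{\langle b\rangle\top,\quad e\to\Big(\Box e\wedge\bigwedge\Sigma\Big),\quad\neg e\to\Box p\Big\},\qquad\mathcal T=\mathcal P\cup\{p\},\qquad\Phi=p.$$

The problem is proper: take a $\neg p$-world with a $b$-transition to a $p$-world carrying a $b$-loop, with $e$ false at both. By Lemma 8.2, an optimal repair exists iff $\mathcal P$ has a finite model without normal worlds.

Such a model has an $e$-world, since otherwise every successor would be normal. That world generates a model of $\Sigma$. Conversely, if $\Sigma$ has a model, take a finite one, add $b$-loops, and make $e$ true and $p$ false everywhere. So an optimal repair exists iff $\Sigma$ has a model, which is EXPTIME-hard to decide.

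*Depth.* Take one action $a$, atoms $p$ and $q$, and $n$ further atoms encoding a counter. Let $\mathcal P$ state that $\langle a\rangle\top$ holds, that every transition increments the counter modulo $2^n$, and that $p$ can hold only when the counter is $0$. This takes size polynomial in $n$. Let $\mathcal T=\mathcal P\cup\{\neg p\}$ and $\Phi=\neg p$. The cycle of length $2^n$ with $p$ true at $0$ is tight and critical, so an optimal repair exists.

Let $\mathcal T'$ be any optimal repair, with $M$ as in Theorem 8.2. By Lemma 8.2, $M$ has no normal world. Hence

$$\mathcal T'\models p\to\Diamond\neg\Box^{\le|M|}\neg p .$$

Unravel $M$ from a $p$-world, and make $p$ false everywhere except at the root. All other worlds become normal, and nothing changes within $2^n-1$ steps of the root. If $\mathcal T'$ had depth less than $2^n$, this would be a model of $\mathcal T'$ whose root falsifies the displayed consequence. □

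## References

Alchourrón, C., Gärdenfors, P., & Makinson, D. (1985). On the logic of theory change: Partial meet contraction and revision functions. *Journal of Symbolic Logic*, 50, 510–530.

Baader, F., Kriegel, F., Nuradiansyah, A., & Peñaloza, R. (2018). Making repairs in description logics more gentle. In *Proc. KR*. See also arXiv:1808.00248.

Baader, F., & Wassermann, R. (2024). Contractions based on optimal repairs. In *Proc. KR*.

Blackburn, P., de Rijke, M., & Venema, Y. (2001). *Modal Logic*. Cambridge University Press.

Bonatti, P., Lutz, C., & Wolter, F. (2009). The complexity of circumscription in DLs. *Journal of Artificial Intelligence Research*, 35.

Eiter, T., Erdem, E., Fink, M., & Senko, J. (2005). Updating action domain descriptions. In *Proc. IJCAI*.

Eiter, T., & Gottlob, G. (1993). Propositional circumscription and extended closed-world reasoning are $\Pi^P_2$-complete. *Theoretical Computer Science*, 114.

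Fine, K. (1975). Normal forms in modal logic. *Notre Dame Journal of Formal Logic*, 16.

Flouris, G., Plexousakis, D., & Antoniou, G. (2005). On applying the AGM theory to DLs and OWL. In *Proc. ISWC*.

Gaißer, H., Klumpp, D., & Ribeiro, J. S. (2026). Constructive preference relations: Navigating undecidability in rational LTL contraction. arXiv:2606.16957.

Grove, A. (1988). Two modellings for theory change. *Journal of Philosophical Logic*, 17.

Guimarães, R., Ozaki, A., & Ribeiro, J. S. (2023). Finite based contraction and expansion via models. In *Proc. AAAI*.

Hansson, S. O. (1999). *A Textbook of Belief Dynamics*. Kluwer.

Hieke, W., Kriegel, F., & Nuradiansyah, A. (2021). Repairing $\mathcal{EL}$ TBoxes by means of countermodels obtained by model transformation. In *Proc. Description Logics Workshop*.

Klumpp, D., & Ribeiro, J. S. (2024). Effective AGM belief contraction: A journey beyond the finitary realm. arXiv:2409.09171.

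Kracht, M. (1999). *Tools and Techniques in Modal Logic*. Elsevier.

Kriegel, F. (2022). Optimal fixed-premise repairs of $\mathcal{EL}$ TBoxes. In *Proc. KI*.

Pratt, V. (1979). Models of program logics. In *Proc. FOCS*.

Ribeiro, M. M., Wassermann, R., Flouris, G., & Antoniou, G. (2013). Minimal change: Relevance and recovery revisited. *Artificial Intelligence*, 201.

Schild, K. (1991). A correspondence theory for terminological logics: Preliminary report. In *Proc. IJCAI*.

Spaan, E. (1993). *Complexity of Modal Logics*. Ph.D. thesis, University of Amsterdam.

Thomason, S. K. (1975). Reduction of second-order logic to modal logic. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 21, 107–114.

Varzinczak, I. J. (2010). On action theory change. *Journal of Artificial Intelligence Research*, 37, 189–246. arXiv:1401.3835.

Zheleznyakov, D., Kharlamov, E., Nutt, W., & Calvanese, D. (2020). On expansion and contraction of DL-Lite knowledge bases. arXiv:2001.09365.
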